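\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\real{\mathbb{R}}
\def\X{\mathcal{X}}
\def\I{\mathcal{I}}
\def\Ck{\mathcal{C}_k}

\title{Vector-Space Markov Random Fields\\ via Barycentric Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Tansey, Madrid Padilla, Suggala and Ravikumar that characterizes the Markov random fields whose node-conditional distributions lie in given multi-parameter exponential families. The proof writes each sufficient statistic in barycentric coordinates. Interpolation with these coordinates reproduces the log-density, and because they sum to one, it leaves every potential on its own clique. A single identity then gives the form of the joint distribution for all graphs and all clique sizes. The argument needs no Hammersley--Clifford expansion, functional equation or Hilbert space, and it allows arbitrary state spaces.
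\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Markov random field (MRF) for heterogeneous data is conveniently built one variable at a time. Each variable is assigned an exponential family suited to its type, such as the Bernoulli, gamma or Dirichlet family, and its natural parameter is allowed to depend on the other variables. Most such specifications do not come from any joint distribution, so one needs to know which of them do.

\citet{besag} answered this question for one-parameter families with pairwise interactions. Larger cliques were treated by \citet{lee} and \citet{yang15}, and variables of mixed type by \citet{yang14}. For multi-parameter families, \citet{arnold91} settled the case of two variables, and \citet{hardouin} that of pairwise fields. \citet{tansey} then stated the result for multi-parameter families, general domains and cliques of any size: apart from the base measures, the joint log-density must be a linear combination of products of sufficient statistics over cliques. This is their Theorem~1, which defines the class of \emph{vector-space MRFs} (VS-MRFs) and is the subject of this paper. We do not revisit their separate analysis of an estimator for the pairwise model.

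The existing arguments either normalize the clique potentials and solve for them order by order, or solve a functional equation that takes no account of the graph. We show that neither is necessary. Take any clique decomposition of the log-density, and replace each potential by its interpolant on a finite grid. The individual potentials may change, but their sum does not, and the new potentials already have the required form. The only algebraic fact used is that a subset of $\real^m$ lying in no affine hyperplane contains the vertices of an $m$-simplex.

Section~\ref{sec:background} sets up the model and reviews the earlier proofs. Section~\ref{sec:characterization} states the theorem, describes the new proof and compares it with those. Section~\ref{sec:conclusion} concludes. The complete proof is Appendix~\ref{sec:proof}.

\section{Background: Conditionally Specified Graphical Models}
\label{sec:background}

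Let $G$ be a graph on $V=\{1,\ldots,p\}$. The variable $X_r$ takes values in a set $\X_r$ carrying a $\sigma$-finite measure $\mu_r$, and joint densities are taken with respect to $\mu=\mu_1\otimes\cdots\otimes\mu_p$. The set $\X_r$ may be a vector space or a subset of one, but we use no such structure. Fix $k\geq1$, and let $\Ck$ be the set of nonempty cliques of $G$ with at most $k$ nodes. As in \citet{tansey}, a density $P$ is an \emph{MRF on $G$ with factors of size at most $k$} if
\begin{equation}
\label{eq:mrf}
P(x)\propto\prod_{K\in\Ck}\psi_K(x_K)
\end{equation}
for some functions $\psi_K\geq0$.

Each node has a measurable sufficient statistic $B_r=(B_{r1},\ldots,B_{rm_r}):\X_r\to\real^{m_r}$ and a measurable log base measure $C_r:\X_r\to\real$. The statistic is \emph{minimal}:
\begin{equation}
\label{eq:minimal}
\langle\alpha,B_r(\cdot)\rangle\text{ is constant on }\X_r\text{ only if }\alpha=0 .
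\end{equation}
For each $r$ and each value $x_{-r}$ of the other variables, we are given a probability density
\begin{equation}
\label{eq:conditional}
P_r(x_r\mid x_{-r})=\exp\big\{\langle E_r(x_{-r}),B_r(x_r)\rangle+C_r(x_r)-A_r(x_{-r})\big\},
\end{equation}
where $E_r=(E_{r1},\ldots,E_{rm_r})$ is otherwise arbitrary and $A_r$ normalizes. A joint density $P$ is \emph{consistent} with these node-conditionals if, for every $r$, the ratio $P(x)/P_r(x_r\mid x_{-r})$ does not depend on $x_r$. Integrating over $x_r$ shows that the ratio is then the marginal density of $x_{-r}$, so this is the usual notion.

Two methods have been used to find the consistent densities. The first goes back to \citet{besag}. One fixes a reference configuration and expands $\log P$ in potentials normalized to vanish whenever one of their arguments is at its reference value. One then isolates each potential, computes it from each of its nodes, and solves the functional equation that says the answers agree. For vector statistics, \citet{tansey} solve this equation by orthogonal decompositions in Hilbert spaces containing the $B_{ri}$. They write out the pairwise step, and indicate that it extends to larger factors.

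The second method is that of \citet{arnold91}, who reduce the case $p=2$ to the classical functional equation $\sum_j u_j(x_1)v_j(x_2)=0$. Its extension to more variables is described by \citet{arnold99}. It expands the log-density over all products of statistics from distinct nodes, so a further argument is needed to remove the products that are not supported on $\Ck$. The next section obtains the products and their supports together.

\section{Characterization in the Vector-space Case}
\label{sec:characterization}

Let $\I$ be the collection of sets $I=\{(t_1,i_1),\ldots,(t_l,i_l)\}$ in which the nodes $t_1,\ldots,t_l$ are distinct and form a clique in $\Ck$, and $1\leq i_j\leq m_{t_j}$. Write
\[
B_I(x)=\prod_{(t,i)\in I}B_{ti}(x_t),\qquad B_\emptyset=1 ,
\]
and for $\theta\in\real^{\I}$ put
\[
A(\theta)=\log\int\exp\Big\{\sum_{I\in\I}\theta_IB_I(x)+\sum_{r\in V}C_r(x_r)\Big\}\,d\mu(x).
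\]

\begin{theorem}[\citealp{tansey}]
\label{thm:main}
The node-conditionals \eqref{eq:conditional} are consistent with an MRF on $G$ with factors of size at most $k$ if and only if there is $\theta\in\real^{\I}$, with $A(\theta)$ finite, such that for all $r$ and $i$
\begin{equation}
\label{eq:natural}
E_{ri}(x_{-r})=\sum_{I\in\I:\ (r,i)\in I}\theta_I\,B_{I\setminus\{(r,i)\}}(x).
\end{equation}
In that case the only consistent joint density is
\begin{equation}
\label{eq:joint}
P(x\mid\theta)=\exp\Big\{\sum_{I\in\I}\theta_IB_I(x)+\sum_{r\in V}C_r(x_r)-A(\theta)\Big\}.
\end{equation}
\end{theorem}

Sorting the terms of \eqref{eq:natural} by the size of $I$ gives the form in which the theorem was first stated,
\[
E_{ri}(x_{-r})=\theta_{ri}+\sum_{t\in N(r)}\sum_{j=1}^{m_t}\theta_{ri;tj}B_{tj}(x_t)+\cdots ,
\]
where $N(r)$ is the set of neighbors of $r$, and the last terms are products over $k-1$ neighbors. Our notation makes explicit two conventions that the original statement conveys through its formula for the joint density: each coefficient belongs to a clique and is shared by the nodes of that clique, and $A(\theta)$ is finite. In the ``only if'' direction we prove both. The ``if'' direction needs both. For example, normal conditionals with unit variances and means $bx_2$ and $cx_1$ have a joint density only when $b=c$ and $|b|<1$.

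The proof is in Appendix~\ref{sec:proof}. We choose $m_r+1$ states of node $r$ whose statistics form a simplex, and use the barycentric coordinates of $B_r(x_r)$ as weights on these states. The function $f=\log P-\sum_rC_r$ is affine in $B_r(x_r)$, so it equals its own weighted average over the chosen states. We average over all nodes in this way. In a potential on the clique $K$, the weights of the nodes outside $K$ sum to one and disappear, while those of the nodes in $K$ multiply out to the products $B_I$.

\subsection{The pairwise case}

For $k=2$, collect the coefficients into vectors $\theta_r\in\real^{m_r}$ and matrices $\theta_{rt}=\theta_{tr}^{T}\in\real^{m_r\times m_t}$. Then \eqref{eq:natural} becomes
\[
E_r(x_{-r})=\theta_r+\sum_{t\in N(r)}\theta_{rt}B_t(x_t),
\]
the form found by \citet{hardouin}. To see the proof at work, take Gaussian nodes with unknown mean and variance, so that $B_r(u)=(u,u^2)$. The states $-1,0,1$ give a triangle, with weights
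\[
w(u,-1)=\tfrac12u(u-1),\qquad w(u,0)=1-u^2,\qquad w(u,1)=\tfrac12u(u+1).
\]
The weights may be negative, which does no harm. The proof replaces an arbitrary edge potential $f_{rt}$ by
\[
\sum_{a,b\in\{-1,0,1\}}f_{rt}(a,b)\,w(x_r,a)\,w(x_t,b),
\]
and the entries of $\theta_{rt}$ are the coefficients of $x_r^ix_t^j$, for $i,j\in\{1,2\}$, in this polynomial.

\subsection{Relation to earlier proofs}

The obstacle in Theorem~\ref{thm:main} is that the given potentials $\log\psi_K$ need not have the claimed form. An arbitrary function of $x_r$ can be added to one potential containing $r$ and subtracted from another. Besag's method removes this freedom by normalizing, and must then identify the normalized potentials at every order. We never identify the potentials, since interpolation is linear and only has to reproduce their sum. This removes the normalized expansion, the functional equations, the orthogonal decompositions and the passage from pairs to larger cliques. Compared with the method of Arnold and Strauss, it removes both the functional equation and the later elimination of coefficients. All of these steps are replaced by the two equalities in \eqref{eq:key}.

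The tools themselves are classical. The first equality in \eqref{eq:key} is tensor-product interpolation, the standard way to show that a function which is a polynomial of bounded degree in each variable separately is a polynomial. See \citet{voloshyn} for results of this kind with general systems of functions. For binary variables the interpolant is the multilinear extension of \citet{owen}, for which summing out an unused variable is also familiar. Our contribution is to observe that, with barycentric weights in the sufficient statistics, these two steps prove the theorem directly from an unnormalized factorization. We are not aware of an earlier proof along these lines.

\subsection{Other conventions}

Like \citet{tansey}, we have defined MRFs by factorization and treated densities pointwise. Neither choice matters. The next statement, proved in Appendix~\ref{sec:variants}, is not used in the proof of Theorem~\ref{thm:main}.

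\begin{proposition}
\label{prop:variants}
Theorem~\ref{thm:main} remains true after either or both of the following changes.
\begin{enumerate}
\item[(a)] In place of \eqref{eq:mrf}, require that $P$ factor over sets of at most $k$ nodes, not necessarily cliques, and that any two non-adjacent variables be conditionally independent given the rest.
\item[(b)] Read all identities between functions, including the constancy in \eqref{eq:minimal}, as holding almost everywhere.
\end{enumerate}
\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

The characterization of VS-MRFs follows from the two defining properties of barycentric coordinates. They reproduce the sufficient statistics, which gives the product form of the joint log-density. They sum to one, which confines the products to cliques. The proof is the same for scalar and vector statistics and for cliques of any size, and it computes the parameters from finitely many values of any given factorization.

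\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Write $E^\theta_{ri}(x_{-r})$ for the right side of \eqref{eq:natural}. Each $I\in\I$ involves node $r$ at most once, so
\begin{equation}
\label{eq:collect}
\sum_{I\in\I}\theta_IB_I(x)=\langle E_r^\theta(x_{-r}),B_r(x_r)\rangle+(\text{terms not involving }x_r).
\end{equation}

\paragraph{Necessity.}
Let $P$ be a consistent density of the form \eqref{eq:mrf}. It is positive at some point. By consistency it stays positive when one coordinate is changed, so $P$ and its factors are positive everywhere. Put $f(x)=\log P(x)-\sum_rC_r(x_r)$. Consistency and factorization give real functions $h_r$ and $f_K$ with
\begin{align}
f(x)&=\langle E_r(x_{-r}),B_r(x_r)\rangle+h_r(x_{-r})\qquad(r\in V),\label{eq:affine}\\
f(x)&=\sum_{K\in\Ck}f_K(x_K).\label{eq:additive}
\end{align}
In \eqref{eq:additive}, the $C_r$ and the normalizing constant are absorbed into the one-node terms.

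By \eqref{eq:minimal}, the set $B_r(\X_r)$ lies in no affine hyperplane of $\real^{m_r}$. Hence there is a set $S_r\subseteq\X_r$ of $m_r+1$ states whose images under $B_r$ are affinely independent. Let $w_r(x_r,a)$, for $a\in S_r$, be the barycentric coordinates of $B_r(x_r)$ with respect to these images. They are affine functions of $B_r(x_r)$, and
\[
\sum_{a\in S_r}w_r(x_r,a)=1,\qquad\sum_{a\in S_r}w_r(x_r,a)B_r(a)=B_r(x_r).
\]
Together with \eqref{eq:affine}, these give, for every $r$ and $x$,
\[
f(x)=\sum_{a\in S_r}w_r(x_r,a)\,f(a,x_{-r}).
\]
Apply this for $r=1,\ldots,p$ in turn. Then substitute \eqref{eq:additive}, and in the term for $K$ use $\sum_aw_r(x_r,a)=1$ for each $r\notin K$. With $S_K=\prod_{r\in K}S_r$, the result is
\begin{equation}
\label{eq:key}
\boxed{\;f(x)=\sum_{a\in S_V}f(a)\prod_{r\in V}w_r(x_r,a_r)
=\sum_{K\in\Ck}\ \sum_{a\in S_K}f_K(a)\prod_{r\in K}w_r(x_r,a_r).\;}
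\end{equation}

Each $w_r(x_r,a_r)$ is affine in $B_r(x_r)$, so multiplying out gives $f=c+\sum_{I\in\I}\theta_IB_I$ for some constants $c$ and $\theta_I$. Since $P$ integrates to one, $A(\theta)=-c$ is finite, and $P$ is the density \eqref{eq:joint}. Comparing \eqref{eq:affine} with \eqref{eq:collect} shows that $\langle E_r(x_{-r})-E_r^\theta(x_{-r}),B_r(x_r)\rangle$ does not depend on $x_r$. By \eqref{eq:minimal}, $E_r=E_r^\theta$, which is \eqref{eq:natural}.

\paragraph{Sufficiency and uniqueness.}
Suppose that $A(\theta)$ is finite and $E_r=E_r^\theta$ for all $r$. Then \eqref{eq:joint} is a density of the form \eqref{eq:mrf}. By \eqref{eq:collect}, its ratio to $P_r(x_r\mid x_{-r})$ does not depend on $x_r$, so it is consistent. If $P$ is any consistent density, then $P(x)/P(x\mid\theta)$ is unchanged when any one coordinate is changed. This ratio is therefore constant, and it equals one because both densities integrate to one. \qed

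\section{Proof of Proposition \ref{prop:variants}}
\label{sec:variants}

\paragraph{Part (a).}
Conditional independence of $X_s$ and $X_t$ given the rest means that $P(x)=\psi(x_{-s})\psi'(x_{-t})$ for some nonnegative $\psi,\psi'$. The density \eqref{eq:joint} has this property for non-adjacent $s,t$, so only necessity needs attention.

Regard the middle expression in \eqref{eq:key} as a polynomial $F$ in indeterminates $B_{ri}$. It does not depend on how $f$ is decomposed. Barycentric coordinates sum to one on all of $\real^{m_r}$, so the second equality in \eqref{eq:key} is an identity of polynomials, and it holds for a decomposition of $f$ over any family of subsets of $V$. The decomposition over sets of size at most $k$ shows that no monomial of $F$ involves more than $k$ nodes. For non-adjacent $s,t$, the decomposition over $V\setminus\{s\}$ and $V\setminus\{t\}$ shows that no monomial involves both $s$ and $t$. So every nonconstant monomial of $F$ is indexed by $\I$, and the proof ends as before.

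\paragraph{Part (b).}
Sufficiency is unchanged. For necessity, let $Z$ be a null set outside which the assumed identities hold. Let $\nu_r$ be a probability measure equivalent to $\mu_r$, and draw $x^{(0)},x^{(1)},\ldots$ independently from $\nu=\nu_1\otimes\cdots\otimes\nu_p$. Almost surely the following hold.
\begin{enumerate}
\item The grid $T=\prod_r\{x_r^{(j)}:j\geq0\}$ misses $Z$, since each of the countably many points $(x_1^{(j_1)},\ldots,x_p^{(j_p)})$ has law $\nu$.
\item $P(x^{(j)})>0$ for some $j\geq1$, since $\nu(P>0)>0$.
\item For each $r$, the points $B_r(x_r^{(j)})$ with $j\geq1$ affinely span $\real^{m_r}$. Indeed, by minimality $B_r$ falls in any given hyperplane with probability less than one. So while the affine hull of the draws is proper, a later draw almost surely raises its dimension.
\end{enumerate}
By Fubini's theorem we may fix $x^{(1)},x^{(2)},\ldots$ so that all three hold for almost every $x^{(0)}$. Choose each $S_r$ among the fixed states $x_r^{(j)}$, $j\geq1$.

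Apart from integration, every step of the necessity proof, and of part (a), applies to the product set $T$. The constants $c$ and $\theta_I$ are the coefficients of $F$, which depend only on the values of $f$ on $S_V$ and hence not on $x^{(0)}$. Thus $f=c+\sum_I\theta_IB_I$ and \eqref{eq:natural} hold at almost every $x^{(0)}$, and integration gives $A(\theta)=-c$.

For uniqueness, run the same construction for any consistent $P$. The ratio $P(x)/P(x\mid\theta)$ is constant on $T$, so it takes the same value at almost every $x^{(0)}$ as at $x^{(1)}$. That value is one. \qed

\end{document}
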